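# LOSS OF SPARSITY IN THE OPTIMAL CONTROL OF THE KORTEWEG-DE VRIES-BURGERS EQUATION WITH REMOTE OBSERVATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether measure-valued optimal controls of the KdV-Burgers equation consist of finitely many point sources. The initial state is zero, and the observation domain lies to the right of the control interval, at a positive distance. For the linearized equation the answer is then always yes. For the nonlinear equation it is no on an open set containing arbitrarily small targets, provided that the control interval is far enough from the left boundary, the time horizon is long enough, and the viscosity is small or zero. For these targets and a suitable small cost parameter, every optimal control has a nonvanishing density on an interval, and infinitely many point sources accumulate at both ends of that interval. Their gaps and magnitudes decrease with the asymptotic ratio $0.3194\ldots$, which does not depend on the data. The result also holds for purely terminal observation on a sufficiently long interval reaching the right boundary.

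**Key words.** Sparse optimal control, Korteweg-de Vries equation, vector measures, obstacle problem, chattering

**AMS subject classifications.** 35Q53, 35Q93, 49K20, 49N60

## 1. Introduction.

The forced Korteweg-de Vries equation describes a flow over an uneven bottom, and its source term is the slope of the bottom. A bottom made of finitely many steps of varying height corresponds to a source

$$\sum_{i=1}^N u_i(t)\delta_{x_i}(x).\tag{1.1}$$

To design or identify such sources, Boulanger and Trautmann [3], following [11, 12], studied the problem

$$\min_{u\in\mathcal M(\Omega_c,L^2(I))}J(u)=\frac12\|\mathcal Oy-z\|_Z^2+\alpha\|u\|_{\mathcal M(\Omega_c,L^2(I))}.\tag{1.2}$$

Here $I=(0,T)$, $\Omega=(0,L)$, $Q=I\times\Omega$, $\alpha>0$, $\gamma\ge0$, and for zero initial state

$$\begin{cases}\partial_ty+\partial_xy+\partial_{xxx}y-\gamma\partial_{xx}y+y\partial_xy=u&\text{in }Q,\\ y(\cdot,0)=y(\cdot,L)=\partial_xy(\cdot,L)=0&\text{in }I,\\ y(0,\cdot)=0&\text{in }\Omega.\end{cases}\tag{1.3}$$

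Their analysis uses the *full observation* $\mathcal Oy=(y|_{I\times\Omega_o},y(T)|_{\Omega_o})$ in $Z=L^2(I\times\Omega_o)\times L^2(\Omega_o)$. Their computations use the *terminal observation* $\mathcal Oy=(0,y(T)|_{\Omega_o})$ in $Z=\{0\}\times L^2(\Omega_o)$.

It is shown in [3] that an optimal control is supported in a level set of $x\mapsto\|p(\cdot,x)\|_{L^2(I)}$, where $p$ is the adjoint state. This does not decide whether the control has the form (1.1). We study that question in the configuration

$$\Omega_c=[a,b]\subset\Omega,\qquad \emptyset\ne\Omega_o\subset\Omega\ \text{open},\qquad d:=\inf\Omega_o>b,\tag{1.4}$$

which is assumed throughout. It strongly favors sparsity: for the linearized equation, every optimal control has the form (1.1) (Proposition 2.2).

Our main result, Theorem 6.3, shows that the nonlinearity destroys this property, even for small data. Suppose that $a$ and $T$ are large and that $\gamma$ is small or zero. For terminal observation, suppose also that $\Omega_o=(d,L)$ with $L$ large. Then for each small $\alpha$ there is a ball of targets in $Z$, of norm $O(\alpha)$, for which *every* optimal bottom is a ramp with an infinite staircase at each end. The widths and heights of successive steps have the asymptotic ratio

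$$\rho=0.3194\ldots,\qquad \rho+\rho^{-1}=1+\sqrt6.\tag{1.5}$$

In particular, finite sparsity is not a generic property of (1.2).

The mechanism is that the convection term contributes $\int_Q(\delta y)^2\partial_xp$ to the second variation of the cost. Where its sign is favorable, this term acts like an observation inside the control domain. We prove that $1-\|p(\cdot,x)\|^2_{L^2(I)}$, with $p$ normalized, solves a scalar obstacle problem of order six. The control enters this problem only through the nonlinearity.

For convex problems with finitely many observations, finitely supported minimizers are provided by representer theorems [4, 5]. With infinitely many observations, finite support has been derived from the structure of the adjoint state, see [6] and, for a bilinear problem, [9]. It is a hypothesis in the linear convergence theory of [14], and it is necessary for the quadratic growth studied in [17]. In the opposite direction, Christof [7] constructed targets for which a bang-bang boundary control of the heat equation switches infinitely often. Chattering in other distributed systems is treated in [18]. We know of no earlier result in which a nonlinearity turns a problem with only finitely supported solutions into one with diffuse solutions on an open set of targets.

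The limiting scalar profile and the number $\rho$ are not new. They come from Robbins' example of a third order state constraint [15], see also [8]. The work here is to show that global minimizers of (1.2) realize this profile, and that they do so stably.

Section 2 recalls the optimality system and treats the linearized problem. Section 3 derives the sixth order equation, and Section 4 analyzes it. In Section 5 we construct linear adjoint states with a degenerate maximum. The main theorem is proved in Section 6. Two linear estimates are deferred to the appendix.

## 2. The optimality system.

We write $(\cdot,\cdot)_I$ and $\|\cdot\|_I$ for the inner product and norm of $L^2(I)$, and $\|u\|_{\mathcal M}$ for the norm in (1.2). Every control has a polar decomposition $u=u'|u|$ with $\|u'(x)\|_I=1$.

### 2.1. Known results.

Let $\mathcal B=C(\bar I,L^2(\Omega))\cap L^2(I,H^1_0(\Omega))$ and

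$$\mathcal A=\partial_t+\partial_x+\partial_{xxx}-\gamma\partial_{xx},\qquad \mathcal A^*=-\partial_t-\partial_x-\partial_{xxx}-\gamma\partial_{xx}.$$

Let $\mathcal Lf$ solve $\mathcal Ay=f$ with the boundary and initial conditions of (1.3). Let $\mathcal L^*(\phi,p_T)$ solve $\mathcal A^*p=\phi$ with $p(\cdot,0)=\partial_xp(\cdot,0)=p(\cdot,L)=0$ and $p(T)=p_T$. We abbreviate $\mathcal L^*\phi=\mathcal L^*(\phi,0)$. The following facts are taken from [3, Sections 3, 4, 6 and Appendix A].

The operators $\mathcal L:L^2(I,H^{-1}(\Omega))\to\mathcal B$ and $\mathcal L^*:L^1(I,L^2(\Omega))\times L^2(\Omega)\to\mathcal B$ are bounded. They come from contraction semigroups on $L^2(\Omega)$, and

$$(\mathcal Lf,\phi)_{L^2(Q)}+((\mathcal Lf)(T),p_T)_{L^2(\Omega)}=\langle f,\mathcal L^*(\phi,p_T)\rangle.\tag{2.1}$$

The bilinear maps $\partial_x(yv)$ and $y\partial_xv$ are bounded from $\mathcal B\times\mathcal B$ into $L^2(I,H^{-1}(\Omega))$ and $L^1(I,L^2(\Omega))$, respectively. The state solves $y=\mathcal L(u-y\partial_xy)$, and $\|y\|_{\mathcal B}\le C\|u\|_{\mathcal M}$ for small $u$.

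Problem (1.2) has a global solution. For $\gamma=0$ it is posed on a fixed ball around zero in the control space. This constraint will be inactive below, since all our controls are $O(\alpha)$.

For $r\in Z$, extended by zero, we put

$$P_r=\mathcal L^*(r_1,r_2),\qquad G_r(x)=\|P_r(\cdot,x)\|_I^2 .$$

Let $u$ be optimal with inactive constraint, and set $\mu=|u|$ and $r=(\mathcal Oy-z)/\alpha$. Then $u=-p\mu$, where $p\in\mathcal B$ is the adjoint state divided by $\alpha$. Thus

$$y=\mathcal L(-p\mu-y\partial_xy),\qquad p=P_r+\mathcal L^*(y\partial_xp).\tag{2.2}$$

Moreover,

$$w(x):=1-\|p(\cdot,x)\|_I^2\ge0\ \text{ on }\Omega_c,\qquad \operatorname{supp}\mu\subset\{w=0\}.\tag{2.3}$$

### 2.2. Regularity in time and the linearized problem.

Let $H^s_+$ consist of the restrictions to $t<T$ of elements of $H^s(\mathbb R)$ supported in $t\ge0$. Let $H^s_-$ be its image under $t\mapsto T-t$. Both spaces equal $H^s(I)$ if $|s|<1/2$. Multiplication by an element of $H^\sigma(I)$, $\sigma>1/2$, is bounded on $H^s_\pm$ for $0\le s\le\sigma$. We also use that $\partial_t$ maps $H^{2/3}(I)$ into $H^{-1/3}(I)=H^{1/3}(I)^*$.

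For an interval $\omega$, let $\mathcal R(\omega,X)$ be the space of bounded $X$-valued functions with one-sided limits at every point, under the supremum norm. Define

$$Y^s_\pm(\omega)=\big\{v:\ \partial_x^jv\in\mathcal R(\omega,H_\pm^{s+(2-j)/3}),\ j=0,1,2\big\}.$$

**Lemma 2.1.** (i) *Let $-1/2<s\le1$. For $f\in L^2(I,H^{-1}(\Omega))$ and $\phi\in L^2(Q)$,*

$$\|\mathcal Lf\|_{Y^s_+(\Omega)}\le C\|f\|_{\mathcal M(\Omega,H^s_+)},\qquad \|\mathcal L^*\phi\|_{Y^s_-(\Omega)}\le C\|\phi\|_{L^1(\Omega,H^s_-)}.$$

(ii) *Let $(\phi,p_T)\in L^2(Q)\times L^2(\Omega)$ vanish for $x<d'$. For every $k$, the function $\mathcal L^*(\phi,p_T)$ is real analytic from $[0,d')$ into $H^k_-$. For $d''<d'$, its norm in $C^k([0,d''],H^k_-)$ is at most $C(\|\phi\|_{L^2(Q)}+\|p_T\|_{L^2(\Omega)})$.*

These are versions of the smoothing estimates of [10, 2]. A proof is given in Appendix A.1.

**Proposition 2.2.** *Assume (1.4), and remove $y\partial_xy$ from (1.3). Then every solution of (1.2) has the form (1.1).*

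*Proof.* Condition (2.3) holds with $p=P_r$. By Lemma 2.1(ii), $G_r$ is analytic on $[0,d)$. Since $G_r(0)=0$, it takes the value $1$ only finitely often in $\Omega_c$. ∎

## 3. A sixth order equation for the adjoint state.

In the nonlinear problem, the adjoint equation has the coefficient $y$, whose third derivative contains the control. We now compute its effect on $w$. Let $Z_0\subset Z$ be the subspace of pairs of smooth, compactly supported functions, and put $c_r=2\int_IP_r^2\,\partial_xP_r\,dt$.

**Proposition 3.1.** *Let $\mu\ge0$ be a measure on $\Omega_c$ of mass $m\le1$. Let $y,p\in\mathcal B$ solve (2.2) with*

$$\|r\|_Z+\|p\|_{\mathcal B}\le K,\qquad\|y\|_{\mathcal B}\le Km.$$

*Then, in a neighborhood of $\Omega_c$, the function $w=1-\|p\|_I^2$ satisfies*

$$w^{(6)}=h-c\mu,\qquad c=2\int_Ip^2\,\partial_xp\,dt,\tag{3.1}$$

*where $h$ is bounded and has one-sided limits everywhere. With $C$ depending on $K$, but not otherwise on $\mu$ or $r$,*

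$$\begin{aligned}&\|y\|_{L^\infty(Q)}+\|p-P_r\|_{W^{3,\infty}(\Omega_c,H^{2/3}(I))}+\|w-1+G_r\|_{W^{5,\infty}(\Omega_c)}\\&\qquad+\|h+G_r^{(6)}\|_{L^\infty(\Omega_c)}+\|c-c_r\|_{L^\infty(\Omega_c)}\le Cm.\end{aligned}\tag{3.2}$$

*If $r$ lies in a fixed finite-dimensional subspace of $Z_0$, then also $\|\partial_xp\|_{L^\infty(Q)}\le C$.*

*Proof.* We have $\|p\mu\|_{\mathcal M}\le Cm$. Since $\mathcal B\hookrightarrow L^6(Q)$, the term $y\partial_xy$ is $O(m)$ in $L^{3/2}(Q)\hookrightarrow L^1(\Omega,H^{-1/6}(I))$. Lemma 2.1(i) gives $y=O(m)$ in $Y_+^{-1/6}(\Omega)$. Hence $y$ and $\partial_xy$ are $O(m)$ in $L^\infty(\Omega,L^6(I))$ and $L^\infty(\Omega,L^3(I))$, respectively. A second application gives $y=O(m)$ in $Y^0_+(\Omega)\hookrightarrow L^\infty(Q)$.

Put $q=p-P_r=\mathcal L^*(y\partial_xp)$. Its source is $O(m)$ in $L^2(Q)$, so $q=O(m)$ in $Y^0_-(\Omega)$. Splitting the source at $x=d'$ and using both parts of Lemma 2.1, we obtain for $b<d''<d'<d$

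$$y\partial_xp=O(m)\text{ in }L^\infty((0,d'),H^s_-)\quad\Longrightarrow\quad q=O(m)\text{ in }Y^s_-(0,d'').\tag{3.3}$$

On these intervals $P_r$ is bounded in all the spaces involved. Since $y$ is $O(m)$ with values in $H^{2/3}(I)$, we can apply (3.3) with $s=1/3$ and then with $s=2/3$. In particular, $\partial_xp$ is bounded with values in $H^1_-$.

Now $p\mu+y\partial_xy$ is $O(m)$ in $\mathcal M(\Omega,H^{1/3}(I))$. Hence $y$ is $O(m)$ in $Y^{1/3}_+(\Omega)$, and (3.3) applies with $s=1$. Altogether, for some $b'>b$,

$$\|y\|_{Y^{1/3}_+(\Omega)}+\|q\|_{Y^1_-(0,b')}\le Cm.\tag{3.4}$$

We next use the equations

$$\begin{aligned}\partial_x^3q&=-\partial_tq-\partial_xq-\gamma\partial_x^2q-y\partial_xp,\\ \partial_x^3y&=-p\mu-\partial_ty-\partial_xy+\gamma\partial_x^2y-y\partial_xy.\end{aligned}$$

By (3.4), the first equation and its first two $x$-derivatives show that $\partial_x^jq=O(m)$ in $\mathcal R((0,b'),H^{(5-j)/3}(I))$ for $j\le5$. The second shows that $\partial_x^3y+p\mu=O(m)$ in $\mathcal R(\Omega,L^2(I))$. Differentiating the first equation a third time therefore yields

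$$\partial_x^6q=p\,\partial_xp\,\mu+F,\qquad F=O(m)\text{ in }\mathcal R((0,b'),H^{-1/3}(I)).$$

Since $p$ is Lipschitz with values in $H^{1/3}(I)$, the Leibniz formula

$$-w^{(6)}=2(p,\partial_x^6p)_I+12(\partial_xp,\partial_x^5p)_I+30(\partial_x^2p,\partial_x^4p)_I+20\|\partial_x^3p\|_I^2$$

holds in the sense of measures. This proves (3.1) and (3.2).

If $r\in Z_0$, the data lie in the domain of every power of the generator, so $P_r\in C^\infty(\bar Q)$. Then $y\partial_xp$ is bounded in $L^\infty(\Omega,H^{1/3}(I))$. Hence $q$ is bounded in $Y^{1/3}_-(\Omega)$, which gives the last assertion. ∎

## 4. The scalar obstacle problem.

By (2.3) and (3.1), an optimal control gives a solution of

$$w\ge0,\qquad w^{(6)}=h-\nu,\qquad\operatorname{supp}\nu\subset\{w=0\}.\tag{4.1}$$

We study (4.1) on an open interval. The function $h$ is bounded and bounded below by a positive constant, and $\nu$ is a signed Radon measure. Thus $w\in C^4$, and $w^{(5)}$ is locally of bounded variation.

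### 4.1. Robbins' profile.

We recall the self-similar solution of [15] and verify the properties we need. With $\rho$ from (1.5), put $\xi_n=(1-\rho^n)/(1-\rho)$ and $\xi_\infty=1/(1-\rho)<3/2$. Set

$$A=\frac3{2+5\rho^2+2\rho^4},\qquad B=\rho^4A,\qquad\Pi(\xi)=A(1-\xi)+B\xi-\xi(1-\xi).$$

Define $W(\xi)=\xi^2(1-\xi)^2\Pi(\xi)/720$ for $\xi\le1$. Extend it by $W(1+\rho\xi)=\rho^6W(\xi)$ for $0\le\xi<\xi_\infty$, and by zero on $[\xi_\infty,\infty)$.

**Lemma 4.1.** *The function $W$ solves (4.1) on $\mathbb R$ with $h=1$ and*

$$\nu_W=M\sum_{n\ge1}\rho^{n-1}\delta_{\xi_n}+\mathbf 1_{(\xi_\infty,\infty)}\,d\xi,\qquad M=0.526\ldots$$

*Its zeros below $\xi_\infty$ are the points $\xi_n$, $n\ge0$, and $W''(\xi_n)>0$.*

*Proof.* The Taylor coefficients of $720W$ of orders $k=2,3,4,5$ are

$$\begin{array}{lllll}\text{at }0:&A,&B-3A-1,&3A-2B+3,&B-A-3,\\ \text{at }1-:&B,&3B-A+1,&3B-2A+3,&B-A+3.\end{array}$$

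The function is $C^4$ at $1$ if the second row is $\rho^{6-k}$ times the first for $k=2,3,4$. For $k=2,4$ this follows from the definitions of $B$ and $A$. With $\zeta=\rho+\rho^{-1}$, the condition for $k=3$ reduces to

$$0=\rho^6-\rho^5-4\rho^4-7\rho^3-4\rho^2-\rho+1=\rho^3(\zeta+1)(\zeta^2-2\zeta-5),$$

which holds by (1.5). At $1$ the fifth derivative drops by $M=[B-A+3+\rho(A-B+3)]/6$. Scaling gives the other junctions, and it shows that all derivatives of order at most five tend to zero at $\xi_\infty$.

Finally, the discriminant of $\Pi$ is

$$\big(1-(\sqrt A+\sqrt B)^2\big)\big(1-(\sqrt A-\sqrt B)^2\big)=\frac{(1-\zeta^2)(13-\zeta^2)}{(2\zeta^2+1)^2}<0.$$

Hence $\Pi>0$ on $\mathbb R$. ∎

### 4.2. The contact set.

For a solution of (4.1), let $D=\{w=w''=0\}$. Part (ii) of the next lemma uses the classical energy method for compact support, cf. [1].

**Lemma 4.2.** (i) *The set $D$ is empty or a relatively closed interval, possibly a point. All other zeros of $w$ are isolated.*

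(ii) *Suppose that (4.1) holds near $[-1,1]$ with $h\ge1/2$. Put $\mathcal E(s)=\int_{-s}^s(|w'''|^2+w)\,dx$. Then $w(x)=0$ for $|x|<1-C\mathcal E(1)^{1/7}$, where $C$ is an absolute constant.*

*Proof.* (i) An accumulation point of zeros lies in $D$. Multiply the equation by $w$ and integrate by parts between two points of $D$. The boundary terms vanish and $w\nu=0$, so $\int(|w'''|^2+hw)=0$. Thus $w=0$ between these points.

(ii) Let $0<\delta<s\le1$. Test the equation with $\chi w$, where $\chi\in C_c^\infty(-s,s)$ is nonnegative, equals one on $[-s+\delta,s-\delta]$, and satisfies $|\chi^{(k)}|\le C\delta^{-k}$. On an interval of length $\delta$ we have

$$\delta^{-k}\|w^{(3-k)}\|_{L^2}\le C\big(\|w'''\|_{L^2}+\delta^{-7/2}\|w\|_{L^1}\big),\qquad k=1,2,3.$$

With $\Delta=\mathcal E(s)-\mathcal E(s-\delta)$, this gives $\mathcal E(s-\delta)\le C(\Delta+\delta^{-7}\Delta^2)$. The choice $\delta=\mathcal E(s)^{1/7}$ yields $\mathcal E(s-\delta)\le\vartheta\,\mathcal E(s)$ with $\vartheta=2C/(2C+1)<1$. We iterate from $s=1$. The energies tend to zero, and the steps sum to at most $\mathcal E(1)^{1/7}/(1-\vartheta^{1/7})$. ∎

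The next lemma shows that one isolated zero near $D$ forces infinitely many.

**Lemma 4.3.** *There is $\varepsilon_0>0$ with the following property. Let $D=[x^-,x^+]$ with $x^-<x^+$, and let $x_1<x^-$ be a zero of $w$. Assume that $h$ has a left limit $h_*$ at $x^-$, and that $\nu\ge0$ and $|h/h_*-1|\le\varepsilon_0$ on $[x_1,x^-]$. Then the zeros of $w$ in $[x_1,x^-)$ form a sequence $x_n\uparrow x^-$. Moreover, $\nu(\{x_n\})>0$ for $n\ge2$, $\nu(\{x^-\})=0$, and*

$$\frac{x_{n+2}-x_{n+1}}{x_{n+1}-x_n}\to\rho,\qquad\frac{\nu(\{x_{n+1}\})}{\nu(\{x_n\})}\to\rho.$$

*Proof.* Suppose that the zero $x_n<x^-$ has been found. Let $\varepsilon_n\le\varepsilon_0$ be the supremum of $|h/h_*-1|$ on $(x_n,x^-)$. Define $\ell_n>0$ by $w''(x_n)=h_*\ell_n^4W''(0)$. For $\xi\ge0$ put

$$U(\xi)=\frac{w(x_n+\ell_n\xi)}{h_*\ell_n^6}$$

as long as $x_n+\ell_n\xi\le x^-$, and $U=0$ afterwards. Then $U$ solves (4.1) on $(0,\infty)$ with data $|\tilde h-1|\le\varepsilon_n$ and $\tilde\nu\ge0$.

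The function $\Psi=W-U$ vanishes for large $\xi$, and $\Psi(0)=\Psi'(0)=\Psi''(0)=0$. Testing both equations with $\Psi$ gives

$$\int_0^\infty(U'''\Psi'''+\tilde h\Psi)=\int W\,d\tilde\nu\ge0,\qquad\int_0^\infty(W'''\Psi'''+\Psi)=-\int U\,d\nu_W\le0.$$

The first inequality implies $\int\tilde hU\le\int(\tilde hW+|W'''|^2/4)\le C$. Subtracting it from the second, we find

$$\int_0^\infty|\Psi'''|^2\le\int_0^\infty(\tilde h-1)\Psi\le C\varepsilon_n.$$

Thus $U-W=O(\varepsilon_n^{1/2})$ in $H^3(0,5/4)\hookrightarrow C^2[0,5/4]$.

On $[0,5/4]$ the function $W$ vanishes only at $0$ and $1$, and $W''>0$ at both points. For small $\varepsilon_0$, therefore, $U$ has at most one zero in $(0,5/4]$, and such a zero is close to $1$. Testing the equation with a fixed cutoff around $1$ shows that $\tilde\nu$ has mass close to $M>0$ there. So this zero exists.

It gives the next zero $x_{n+1}$ of $w$, and $x_{n+1}<x^-$ because $U''>0$ there. Using $W''(1)=\rho^4W''(0)$, we obtain

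$$x_{n+1}-x_n=(1+o(1))\ell_n,\qquad\ell_{n+1}=(\rho+o(1))\ell_n,\qquad\nu(\{x_{n+1}\})=(M+o(1))h_*\ell_n,$$

where $o(1)\to0$ as $\varepsilon_n\to0$.

By induction the sequence is infinite. Its limit lies in $D$, so it equals $x^-$. Hence $\varepsilon_n\to0$, which proves both limits. Zeros accumulate at $x^-$ from both sides, so Taylor's formula shows that both one-sided limits of $w^{(5)}$ vanish there. Thus $\nu(\{x^-\})=0$. ∎

## 5. Adjoint states with a degenerate maximum.

To apply Section 4 to small controls, we need a linear adjoint state for which $G_r$ has a maximum of order six. Write $j^kf=(f(x_0),\dots,f^{(k)}(x_0))$.

**Definition 5.1.** *An element $r_0\in Z_0$ is called flat at $x_0\in(a,b)$ if*

- (F1) *$j^5G_{r_0}=(1,0,\dots,0)$, and $G_{r_0}^{(6)}<0$ on $\Omega_c$;*
- (F2) *$c_{r_0}(x_0)>0$;*
- (F3) *$r_0$ lies in a six-dimensional space $E\subset Z_0$ on which $r\mapsto j^5(P_{r_0},P_r)_I\in\mathbb R^6$ is bijective.*

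By Taylor's formula, (F1) implies $G_{r_0}<1$ on $\Omega_c\setminus\{x_0\}$.

**Proposition 5.2.** *For every $R>0$ there is $a_0>0$ such that, for every $\Omega_c=[a,a+R]$ with $a\ge a_0$, there are $T_0,\gamma_0>0$ with the following property. If $T\ge T_0$ and $0\le\gamma\le\gamma_0$, then a flat element exists*

- (a) *for full observation, with any $L$ and $\Omega_o$ satisfying (1.4);*
- (b) *for terminal observation on $\Omega_o=(d,L)$, with any $d>b$ and all sufficiently large $L$, depending on the other parameters.*

*Proof. Step 1: solutions with compact support in time.* We use the flatness parametrization, cf. [13]. Let $\varphi(\cdot,\tau)$ solve

$$\varphi'''+\gamma\varphi''+\varphi'+i\tau\varphi=0,\qquad\varphi(0)=\varphi'(0)=0,\quad\varphi''(0)=1.$$

This function and its $x$-derivatives are entire in $\tau$. They are $O(e^{C|\tau|^{1/3}})$, locally uniformly in $x$ and $\gamma$.

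Let $\theta$ be real, compactly supported and of Gevrey class two, so that $|\hat\theta(\tau)|\le Ce^{-\kappa|\tau|^{1/2}}$ for some $\kappa>0$. Put

$$\Phi_\theta(t,x)=\frac1{2\pi}\int_{\mathbb R}e^{i\tau t}\hat\theta(\tau)\varphi(x,\tau)\,d\tau.$$

This is a real, smooth solution of $\mathcal A^*\Phi=0$ with $\Phi=\partial_x\Phi=0$ at $x=0$. Expanding $\varphi$ in powers of $\tau$ expresses it as a series in the derivatives $\theta^{(k)}(t)$. Hence it vanishes for $t\notin\operatorname{supp}\theta$. By Plancherel's theorem,

$$g_\theta(x):=\int_{\mathbb R}\Phi_\theta^2\,dt=\frac1{2\pi}\int_{\mathbb R}|\hat\theta(\tau)|^2|\varphi(x,\tau)|^2\,d\tau.$$

The functions $g_\theta$ form a convex cone $\mathcal K$, since two functions $\theta$ can be translated to have disjoint supports. Taking $n^{-1/2}\theta(t/n)\cos(\tau t)$ and letting $n\to\infty$, we see that every $|\varphi(\cdot,\tau)|^2$ lies in the closure of $\mathcal K$ in $C^6(\Omega_c)$.

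*Step 2: approximation far from the boundary.* Let $\gamma=0$. We claim that, for every $F\in C^6[0,R]$,

$$\operatorname{dist}_{C^6[a,a+R]}\big(F(\cdot-a),\ \mathcal K+\mathbb R\big)\to0\quad\text{as }a\to\infty.\tag{5.1}$$

For $\vartheta\in\Theta=[\pi/9,2\pi/9]$, take $\tau=\frac2{3\sqrt3}\cos3\vartheta$. The characteristic roots are then $\frac{2i}{\sqrt3}\cos(\vartheta+2\pi j/3)$, $j=0,1,2$. They are distinct, and $\varphi$ is a combination of the three exponentials with real nonzero coefficients. Thus

$$|\varphi(x,\tau)|^2=b_*(\vartheta)+\sum_{j=0}^2b_j(\vartheta)\cos(\kappa_jx),\qquad\kappa_j=2\sin(\vartheta+2\pi j/3),$$

with smooth coefficients and $b_j\ne0$.

Given $f\in C(\Theta,\mathbb C)$, integrate this identity against

$$\big(C_f+2b_0^{-1}\operatorname{Re}(fe^{-i\kappa_0a})\big)\,d\vartheta,$$

where the constant $C_f$ makes the weight nonnegative for all $a$. The result lies in the closure of $\mathcal K$. At $x=a+s$ it equals a constant plus

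$$\operatorname{Re}\int_\Theta fe^{i\kappa_0s}\,d\vartheta\tag{5.2}$$

plus oscillatory integrals with the phases $a\kappa_j$, $2a\kappa_0$, $a(\kappa_0\pm\kappa_1)$ and $a(\kappa_0\pm\kappa_2)$. These phases are analytic and nonconstant in $\vartheta$. By the Riemann-Lebesgue lemma, the oscillatory integrals tend to zero in $C^6[0,R]$.

The functions (5.2) form a dense subspace of $C^6[0,R]$. Indeed, a functional annihilating them has an entire Fourier transform that vanishes on an interval. This proves (5.1).

*Step 3: the degenerate maximum.* Let $\bar x=a+R/2$, and fix a small $\varepsilon>0$ depending on $R$. For large $a$, (5.1) provides $\theta_0,\theta_{\pm1},\dots,\theta_{\pm5}$ such that, up to constants and errors of size $\varepsilon$ in $C^6(\Omega_c)$,

$$g_{\theta_0}=-(x-\bar x)^6,\qquad g_{\theta_{\pm j}}=\pm(x-\bar x)^j.$$

Choose $x_0\notin\pi\mathbb Z$ with $|x_0-\bar x|<\varepsilon$. For $\Phi=\Phi_{\theta(\cdot/n)}$ we have

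$$\frac1n\int\Phi^2\partial_x\Phi\,dt\to(1-\cos x)^2\sin x\int\theta^3\,dt.$$

So there is $\theta_*$ for which $\int\Phi_{\theta_*}^2\partial_x\Phi_{\theta_*}\,dt\neq0$ at $x_0$. After multiplication by a small constant, $\|g_{\theta_*}\|_{C^6(\Omega_c)}<\varepsilon$.

Translate these twelve functions to have disjoint supports in some interval $(0,T_0)$, and set

$$P=\Phi_{\theta_0}\pm\Phi_{\theta_*}+\sum_{j=1}^5\big(\Phi_{\theta_{-j}}+\sqrt{t_j}\,\Phi_{\theta_j}\big).$$

Then $G=\int P^2dt$ is affine in $(t_1,\dots,t_5)$ and independent of the sign. The equations $G'(x_0)=\dots=G^{(5)}(x_0)=0$ have the matrix $\operatorname{diag}(j!)+O(\varepsilon)$ and a solution $t_j=1+O(\varepsilon)$. For this solution, $G^{(6)}=-720+O(\varepsilon)<0$ on $\Omega_c$. Thus $x_0$ is a strict maximum, and $G(x_0)>0$.

For one of the two signs, $\int P^2\partial_xP\,dt\ne0$ at $x_0$. After multiplication by a real constant, $P$ therefore has the properties required of $P_{r_0}$ in (F1) and (F2). Property (F3) holds on the span of $P,\Phi_{\theta_1},\dots,\Phi_{\theta_5}$. Indeed, $P$ is mapped to $(1,0,\dots,0)$, and $\Phi_{\theta_j}$ is mapped to a nonzero multiple of $j^5g_{\theta_j}$.

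*Step 4: realization by observations.* The three properties involve only the restrictions of these six functions to $I\times\Omega_c$. The map in (F3) is half the derivative of the jet map in (F1). By the implicit function theorem, the properties persist under small perturbations of the six functions in $C^6(\bar I\times\Omega_c)$, after a small change of $P$ within their span. In particular, they hold for $0\le\gamma\le\gamma_0$. The time supports do not depend on $\gamma$, so one $\gamma_0$ serves for all $T\ge T_0$.

In case (a), choose a smooth function $\chi(x)$ that equals one on $[0,d]$, vanishes near $L$, and has $\chi'\in C_c^\infty(\Omega_o)$. Then $r=(\mathcal A^*(\chi\Phi_\theta),0)$ belongs to $Z_0$, and $P_r=\Phi_\theta$ on $I\times\Omega_c$.

In case (b), Lemma A.1 approximates each $\Phi_\theta$ in $C^6(\bar I\times\Omega_c)$ by functions $P_r$ with $r\in Z_0$, once $L$ is large. The persistence just proved completes the argument. ∎

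**Remark 5.3.** Proposition 5.2 needs some condition on the position of $\Omega_c$. Let $\gamma=0$ and $x<d$. Multiplying the equation for $P_r$ by $P_r$ and integrating over $I\times(0,x)$ gives $G_r''+G_r\ge3\|\partial_xP_r\|_I^2$. Hence $s=G_r^{1/4}$ satisfies $s''+s/4\ge0$ where it is positive. Comparison with $\sin(x/2)$ shows that $G_r\equiv0$ or $G_r'>0$ on $(0,\min(\pi,d))$. So no flat element exists if $b\le\pi$.

## 6. Structure of the optimal controls.

Fix a flat element $r_0$, and put $h_0=-G_{r_0}^{(6)}(x_0)>0$ and $c_0=c_{r_0}(x_0)>0$. We first construct a control that nearly satisfies the optimality system. We then show that all global minimizers are close to it, and finally apply Section 4.

### 6.1. A reference control.

Let $V(\xi)=W(\xi_\infty+1-|\xi|)$. By Lemma 4.1, $V^{(6)}=1-N$, where $N$ is Lebesgue measure on $[-1,1]$ plus two sequences of positive atoms. The outermost atoms are at $\pm\xi_\infty$. The function $V$ is nonnegative and vanishes on $\operatorname{supp}N$. For some $\kappa>0$, it satisfies $V(\xi)\ge\kappa\xi^6$ for $|\xi|\ge3$.

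Define $V_\alpha$ and $\mu_\alpha$ by

$$V_\alpha(x)=h_0\alpha^6V\Big(\frac{x-x_0}\alpha\Big),\qquad\int f\,d\mu_\alpha=\frac{h_0\alpha}{c_0}\int f(x_0+\alpha\xi)\,dN(\xi).$$

Then $V_\alpha^{(6)}=h_0-c_0\mu_\alpha$.

**Lemma 6.1.** *For small $\alpha$ there are $r_\alpha=r_0+O(\alpha)$ in $E$ and a solution $(y_\alpha,p_\alpha)$ of (2.2) with data $(\mu_\alpha,r_\alpha)$. It satisfies the hypotheses of Proposition 3.1 with $K$ independent of $\alpha$, and $w_\alpha=1-\|p_\alpha\|_I^2$ satisfies*

$$w_\alpha\ge-C\alpha^7\ \text{ on }\Omega_c,\qquad|w_\alpha|\le C\alpha^7\ \text{ on }\operatorname{supp}\mu_\alpha.\tag{6.1}$$

*Proof.* System (2.2) is a continuous polynomial equation in $(y,p,\mu,r)\in\mathcal B^2\times\mathcal M(\Omega_c)\times E$. At $(0,P_{r_0},0,r_0)$, its derivative in $(y,p)$ is triangular with identities on the diagonal. The implicit function theorem gives a solution that depends continuously on $(\mu,r)$, with $\|y\|_{\mathcal B}\le C\|\mu\|$.

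Take $\mu=\mu_\alpha$, and put $\Gamma_\alpha(r)=j^5\|p\|_I^2$ and $\Gamma(r)=j^5G_r$. The function $\|p\|_I^2$ depends continuously on $r$ in the uniform norm. By (3.1) it is bounded in $W^{6,\infty}(x_0-\alpha,x_0+\alpha)$. Hence $\Gamma_\alpha$ is continuous.

By (3.2), $\Gamma_\alpha=\Gamma+O(\alpha)$, and by (F3), $\Gamma$ is a local diffeomorphism at $r_0$. Apply Brouwer's theorem to

$$r\mapsto\Gamma^{-1}\big(\Gamma(r_0)+\Gamma(r)-\Gamma_\alpha(r)\big).$$

This gives $r_\alpha=r_0+O(\alpha)$ with $j^5w_\alpha=0=j^5V_\alpha$.

The coefficients of (3.1) for $w_\alpha$ differ from $h_0$ and $c_0$ by $O(\alpha+|x-x_0|)$. Integrating six times from $x_0$ yields

$$|w_\alpha-V_\alpha|\le C(\alpha+|x-x_0|)^7.$$

This proves (6.1) for $|x-x_0|\le3\alpha$. It also shows that $w_\alpha\ge0$ on the rest of a fixed neighborhood of $x_0$. Outside that neighborhood, $w_\alpha=1-G_{r_0}+O(\alpha)>0$. ∎

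We define the reference control and target by

$$u_\alpha=-p_\alpha\mu_\alpha,\qquad z_\alpha=\mathcal Oy_\alpha-\alpha r_\alpha.\tag{6.2}$$

Both have norm $O(\alpha)$, and $y_\alpha$ is the state of $u_\alpha$.

### 6.2. Localization of the global minimizers.

**Proposition 6.2.** *Let $\alpha$ be small and $\|z-z_\alpha\|_Z\le\alpha^5$. Let $u$ be any global solution of (1.2), with $\mu=|u|$ and $r=(\mathcal Oy-z)/\alpha$. Then*

$$r=r_0+O(\alpha)\ \text{ in }Z,\qquad\mu(\Omega_c)=\mu_\alpha(\Omega_c)+O(\alpha^4),$$

*and for each $f\in C_c^\infty(\mathbb R)$,*

$$\int f\Big(\frac{x-x_0}\alpha\Big)\,d(\mu-\mu_\alpha)=O(\alpha^{3/2}).\tag{6.3}$$

*The estimates are uniform in $z$ and $u$.*

*Proof.* From $J(u)\le J(0)\le C\alpha^2$ we get $\mu(\Omega_c)\le C\alpha$ and $\|r\|_Z\le C$. Thus (2.2) and (2.3) hold, $\|y\|_{\mathcal B}\le C\mu(\Omega_c)$, and $\|p\|_{\mathcal B}\le C$. Proposition 3.1 gives

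$$\|y\|_{L^\infty(Q)}+\|y_\alpha\|_{L^\infty(Q)}\le C\alpha,\qquad\|\partial_xp_\alpha\|_{L^\infty(Q)}\le C.\tag{6.4}$$

*Step 1: an exact expansion of the cost.* The difference $v=y-y_\alpha$ solves

$$v=\mathcal L\big(u-u_\alpha-\partial_x(y_\alpha v)-v\partial_xv\big).$$

Applying (2.1) with $p_\alpha$ gives

$$(\mathcal Ov,r_\alpha)_Z=\langle u-u_\alpha,p_\alpha\rangle+\frac12\int_Qv^2\partial_xp_\alpha.$$

With $H(u)=\|u\|_{\mathcal M}+\langle u,p_\alpha\rangle$, it follows that

$$0\ge J(u)-J(u_\alpha)=\frac12\|\mathcal Ov\|_Z^2+(\mathcal Ov,z_\alpha-z)_Z+\frac\alpha2\int_Qv^2\partial_xp_\alpha+\alpha\big(H(u)-H(u_\alpha)\big).$$

Here

$$2H(u)=\int\big(\|u'+p_\alpha\|_I^2+w_\alpha\big)\,d\mu,\qquad|H(u_\alpha)|\le\int|w_\alpha|\,d\mu_\alpha.$$

Using (6.1) and Young's inequality, we obtain

$$\frac1{2\alpha}\|\mathcal Ov\|_Z^2+\int_Qv^2\partial_xp_\alpha+S\le C\alpha^8,\qquad S:=\int\big(\|u'+p_\alpha\|_I^2+w_\alpha^+\big)\,d\mu.\tag{6.5}$$

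It remains to bound the indefinite middle term from below.

*Step 2: decomposition of the control.* Let $\omega=[x_0-\delta,x_0+\delta]\subset\Omega_c$. The number $\delta$ will be fixed in Step 4, and $\alpha$ is taken small depending on $\delta$. Constants $C$ do not depend on either. Put

$$\sigma=\mu|_\omega-\mu_\alpha,\qquad e=u+p_\alpha\mu|_\omega,$$

so that $u-u_\alpha=e-p_\alpha\sigma$. On $\Omega_c\setminus\omega$, the function $w_\alpha$ has a positive lower bound depending only on $\delta$. Since $\mu(\Omega_c)\le C\alpha$, the Cauchy-Schwarz inequality gives

$$\|e\|_{\mathcal M}^2\le C_\delta\,\alpha S.\tag{6.6}$$

By Taylor's formula at $x_0$, there are $\mathbf s\in\mathbb R^3$ and a bounded function $\eta$ supported in $\omega$ such that

$$\int f\,d\sigma=\mathbf s\cdot j^2f+\int\eta f'''\,dx\qquad\text{for all }f\in H^3(\Omega_c).\tag{6.7}$$

Note that $\|\eta\|_{L^1}\le(2\delta)^{1/2}\|\eta\|_{L^2}$.

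*Step 3: the leading part of $v$.* Let $v_0=-\mathcal L(p_\alpha\sigma)$. Then $v-v_0=\mathcal L\big(e-\frac12\partial_x((y+y_\alpha)v)\big)$, so (6.4) implies

$$\|v-v_0\|_{\mathcal B}\le C\big(\|e\|_{\mathcal M}+\alpha\|v\|_{L^2(Q)}\big).\tag{6.8}$$

For $\|\phi\|_{L^2(Q)}\le1$, put $\psi=\mathcal L^*\phi$ and $f=(p_\alpha,\psi)_I$. By Lemma 2.1, $\psi$ is bounded in $Y^0_-(\Omega)$. Its equation then shows that $\partial_x^3\psi+\phi$ is bounded in $L^\infty(\Omega,H^{-1/3}(I))$. Together with (3.2), this gives

$$|j^2f|+\|f'''+(p_\alpha,\phi)_I\|_{L^\infty(\Omega_c)}\le C.$$

Since $(v_0,\phi)_{L^2(Q)}=-\int f\,d\sigma$, formula (6.7) yields

$$\|v_0-p_\alpha\eta\|_{L^2(Q)}\le C\big(|\mathbf s|+\|\eta\|_{L^1}\big).\tag{6.9}$$

For $\tilde r\in E$ we have $(\mathcal Ov_0,\tilde r)_Z=-\int(p_\alpha,P_{\tilde r})_I\,d\sigma$. By (F3) and (3.2), the vector $j^2(p_\alpha,P_{\tilde r})_I$ can be made equal to any unit vector with $\|\tilde r\|_Z\le C$. Hence (6.7) also yields

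$$|\mathbf s|\le C\big(\|\mathcal Ov_0\|_Z+\|\eta\|_{L^1}\big).\tag{6.10}$$

We combine (6.8)–(6.10). The term $\alpha\|v\|_{L^2(Q)}$ is absorbed by means of $\|v\|_{L^2(Q)}\le\|v-p_\alpha\eta\|_{L^2(Q)}+C\|\eta\|_{L^2}$. The result is

$$|\mathbf s|+\|v-p_\alpha\eta\|_{L^2(Q)}\le C\big(\delta^{1/2}\|\eta\|_{L^2}+\|\mathcal Ov\|_Z+\|e\|_{\mathcal M}\big).\tag{6.11}$$

*Step 4: coercivity.* By (F2) and (3.2), for small $\delta$ and $\alpha$,

$$\int_Q(p_\alpha\eta)^2\partial_xp_\alpha\ge\frac{c_0}4\|\eta\|_{L^2}^2.$$

In view of (6.4) and (6.11), we can now fix $\delta$ so small that

$$\int_Qv^2\partial_xp_\alpha\ge\frac{c_0}8\|\eta\|_{L^2}^2-C\big(\|\mathcal Ov\|_Z^2+\|e\|_{\mathcal M}^2\big).$$

Insert this and (6.6) into (6.5). For small $\alpha$ the negative terms are absorbed. With (6.11), we conclude that

$$\|\eta\|_{L^2}+|\mathbf s|+\|\mathcal Ov\|_Z+\|e\|_{\mathcal M}\le C\alpha^4.$$

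Consequently $r-r_\alpha=(\mathcal Ov+z_\alpha-z)/\alpha=O(\alpha^3)$. The mass estimate follows from $|\sigma(\omega)|\le|\mathbf s|$ and $\mu(\Omega_c\setminus\omega)\le\|e\|_{\mathcal M}$. Finally, the test function in (6.3) is supported in $\omega$ for small $\alpha$, and its $H^3$ norm is $O(\alpha^{-5/2})$. So (6.3) follows from (6.7). ∎

### 6.3. The main result.

**Theorem 6.3.** *Assume (1.4), and let $\Omega_c$, $T$, $\gamma$ and the observation be as in Proposition 5.2(a) or (b). For every sufficiently small $\alpha>0$ there is $z_\alpha\in Z$, with $\|z_\alpha\|_Z\le C\alpha$, such that the following holds. Whenever $\|z-z_\alpha\|_Z\le\alpha^5$, every global solution of (1.2) has the form*

$$u=u_0(t,x)\,\mathbf 1_{[x^-,x^+]}(x)\,dx+\sum_{n=1}^\infty u_n^-(t)\,\delta_{x_n^-}+\sum_{n=1}^\infty u_n^+(t)\,\delta_{x_n^+},$$

*with these properties.*

(i) *We have $x^+-x^-=(2+o(1))\alpha$ as $\alpha\to0$. On this interval, $\|u_0(\cdot,x)\|_I$ lies between two positive constants. The absolutely continuous part carries more than half of $\|u\|_{\mathcal M}$.*

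(ii) *All $u_n^\pm$ are nonzero, and $x_n^-\uparrow x^-$ and $x_n^+\downarrow x^+$ strictly.*

(iii) *With $\rho$ from (1.5),*

$$\lim_{n\to\infty}\frac{x_{n+2}^\pm-x_{n+1}^\pm}{x_{n+1}^\pm-x_n^\pm}=\lim_{n\to\infty}\frac{\|u_{n+1}^\pm\|_I}{\|u_n^\pm\|_I}=\rho.$$

*Proof.* Take a flat element from Proposition 5.2, and define $z_\alpha$ by (6.2). Let $u=-p\mu$ be optimal. All limits as $\alpha\to0$ below are uniform in $z$ and $u$.

By Propositions 3.1 and 6.2 and Lemma 2.1(ii), $w$ solves (4.1) on $(a,b)$ with $\nu=c\mu$. Uniformly on $\Omega_c$,

$$w=1-G_{r_0}+O(\alpha),\qquad h=-G_{r_0}^{(6)}+O(\alpha)>0,\qquad c=c_{r_0}+O(\alpha).$$

The rescaled function $\tilde w(\xi)=w(x_0+\alpha\xi)/(h_0\alpha^6)$ therefore solves (4.1) on $(-4,4)$ with $\tilde h=1+O(\alpha)$ and $\tilde\nu\ge0$. By (6.3), $\tilde\nu\to N$ in distributions. Since these measures are nonnegative, they also converge weakly as measures.

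Let $V^\alpha$ be the sixfold primitive of $\tilde h-\tilde\nu$ based at zero. Since $N(\{0\})=0$, we have $V^\alpha\to V$ in $C^4[-3,3]$. The difference $\tilde w-V^\alpha$ is a polynomial of degree at most five.

Every point of $\operatorname{supp}N$ is a limit of points of $\operatorname{supp}\tilde\nu$, and hence of zeros of $\tilde w$. Apply this to six distinct points of $(-1,1)$, where $V=0$. It follows that the polynomial tends to zero, so

$$\tilde w\to V\quad\text{in }C^4[-3,3].$$

By Lemma 4.2(ii), $\tilde w$ vanishes on $|\xi|\le1-o(1)$. On the other hand, $V$ is positive at points arbitrarily close to $\pm1$. By Lemma 4.2(i),

$$D=[x^-,x^+],\qquad x^\pm=x_0\pm(1+o(1))\alpha.$$

In the interior of $D$, equation (3.1) gives $\mu=(h/c)\,dx$, with $h/c=h_0/c_0+O(\alpha)$.

Since $N$ has atoms at $\pm\xi_\infty$ and $\xi_\infty>1$, the function $w$ has zeros at $x_0\pm(\xi_\infty+o(1))\alpha$, one on each side of $D$. Between these zeros, $h=h_0+O(\alpha)$ and $c>0$. Lemma 4.3 and its mirror image therefore give two infinite sequences of atoms, and they exclude atoms at $x^\pm$. Because $c$ is continuous and positive near $D$, the ratio limits for $\nu$ hold for $\mu$ as well.

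The remaining zeros of $w$ in $\Omega_c$ are finite in number, by Lemma 4.2(i) and the positivity of $w$ near $a$ and $b$. We place those that carry mass at the beginning of the two sequences. This proves the representation of $u$, together with (ii) and (iii).

Finally, $N(\mathbb R)=2+2M/(1-\rho)$. By Proposition 6.2,

$$\frac{\mu(D)}{\mu(\Omega_c)}\to\frac{1-\rho}{1-\rho+M}=0.56\ldots,$$

which completes the proof of (i). ∎

**Remark 6.4.** The targets in Theorem 6.3 fill a ball in the $L^2$ norm of $Z$. For these parameters, a random target whose law has full support in $Z$ therefore has, with positive probability, no optimal control of the form (1.1). The theorem does not assert uniqueness of the optimal control, and it says nothing about configurations other than (1.4).

## Appendix A. Linear estimates.

### A.1. Proof of Lemma 2.1.

The change of variables $(t,x)\mapsto(T-t,L-x)$ exchanges the forward and adjoint problems, so it suffices to treat the forward one. Let $\lambda=1+i\tau$ and $\beta=|\lambda|^{1/3}$. Let $K_\lambda(x,\xi)$ be the Green function of $\lambda+\partial_x+\partial_x^3-\gamma\partial_x^2$ with the boundary conditions of (1.3). It exists because the semigroup is contractive. We claim that

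$$|\partial_x^jK_\lambda(x,\xi)|\le C\beta^{j-2}e^{-\beta(x-\xi)^+/2},\qquad j=0,1,2.\tag{A.1}$$

For bounded $\tau$ this follows by continuity. By conjugation, it remains to consider large positive $\tau$. The roots of $\Lambda(k)=k^3-\gamma k^2+k+\lambda$ are then

$$k_0=i\beta+O(1),\qquad k_\pm=\tfrac12(\pm\sqrt3-i)\beta+O(1).$$

A fundamental solution is

$$F(x)=\frac{e^{k_-x}}{\Lambda'(k_-)}\quad(x>0),\qquad F(x)=-\frac{e^{k_0x}}{\Lambda'(k_0)}-\frac{e^{k_+x}}{\Lambda'(k_+)}\quad(x<0),$$

and $F(x-\xi)$ satisfies (A.1). Write

$$K_\lambda(x,\xi)=F(x-\xi)+A_-e^{k_-x}+A_0e^{k_0(x-L)}+A_+e^{k_+(x-L)}.$$

The two conditions at $L$ and the condition at $0$ give, respectively,

$$|A_0|+|A_+|\le C\big(\beta^{-2}e^{-\beta(L-\xi)/2}+|A_-|e^{-\beta L/2}\big),\qquad|A_-|\le C\big(\beta^{-2}+|A_0|+|A_+|\big).$$

For large $\beta$, it follows that $A_-=O(\beta^{-2})$ and $A_0,A_+=O(\beta^{-2}e^{-\beta(L-\xi)/2})$. This proves (A.1).

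Extend $f$ by zero for $t<0$, and by reflection and cutoff beyond $T$. This does not change $y=\mathcal Lf$ on $I$. The Fourier transforms in time of $e^{-t}y$ and $e^{-t}f$ satisfy

$$\hat y(\tau,x)=\int_\Omega K_\lambda(x,\xi)\,\hat f(\tau,d\xi).$$

For smooth $f$ this is the resolvent formula, and it extends to $L^2(I,H^{-1}(\Omega))$ by density. Now (A.1), Minkowski's inequality and Plancherel's theorem give the bound in (i). The one-sided limits in $x$ exist by dominated convergence.

For (ii), let $f$ and an initial state $y_0$ be supported in $x\le x_*$. The same formula holds with $\hat f+y_0$ in place of $\hat f$. For $x\ge x_*+\varepsilon$ and $j\le2$, it gives

$$|\partial_x^j\hat y(\tau,x)|\le Ce^{-\beta\varepsilon/2}\big(\|\hat f(\tau)\|_{L^2(\Omega)}+\|y_0\|_{L^2(\Omega)}\big).$$

There $\hat y$ solves the homogeneous differential equation. It therefore extends to complex points $x+\zeta$, with the loss of a factor at most $Ce^{C\beta|\zeta|}$. If $|\zeta|$ is a sufficiently small multiple of $\varepsilon$, exponential decay in $\beta$ remains. This proves analyticity with values in every $H^k_+$, and Cauchy's estimates give the bounds. ∎

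### A.2. Approximation by terminal data.

The following is a Runge type statement. For a related approximation theorem, see [16].

**Lemma A.1.** *Fix $\gamma\ge0$, $T$ and $d>b$. Let $\Phi=\Phi_\theta$ be as in Section 5, with $\operatorname{supp}\theta\subset I$. There are $p_T^L\in C_c^\infty(d,L)$ such that $\mathcal L^*(0,p_T^L)\to\Phi$ in $C^6(\bar I\times\Omega_c)$ as $L\to\infty$.*

*Proof.* We first prove approximation in $L^2(I\times(0,d))$. Suppose that it fails along a sequence $L\to\infty$. Then there are unit vectors $f_L$ in this space with $(f_L,\Phi)\ge\varepsilon>0$ that are orthogonal to $\mathcal L^*(0,p_T)$ for all $p_T\in C_c^\infty(d,L)$.

By (2.1), $y_L=\mathcal Lf_L$ satisfies $y_L(T)=0$ on $(d,L)$. By contractivity, $y_L$ is bounded in $L^2(Q)$ independently of $L$. Extend $y_L$ by zero and pass to a weakly convergent subsequence. Its limit $y\in L^2(\mathbb R\times(d,\infty))$ vanishes for $t\notin I$ and solves $\mathcal Ay=0$ on $\mathbb R\times(d,\infty)$.

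The Laplace transform $\hat y(\lambda,\cdot)\in L^2(d,\infty)$ is entire in $\lambda$. It solves the differential equation with characteristic polynomial $\Lambda$. For large real $\lambda$, one root of $\Lambda$ is negative and the other two have positive real part. So $\hat y(\lambda,\cdot)$ is a multiple of a single exponential.

Suppose that $\hat y(\cdot,x)\not\equiv0$ for some $x>d$. Then the meromorphic function $k=\partial_x\hat y(\cdot,x)/\hat y(\cdot,x)$ satisfies $k^3-\gamma k^2+k+\lambda=0$ on all of $\mathbb C$. Hence $k=O(1+|\lambda|^{1/3})$, and $k$ is constant by Liouville's theorem. This is impossible, so $y=0$.

Let $\chi$ be a cutoff that equals one on $[0,d]$ and vanishes beyond $d+1$. By (2.1),

$$(f_L,\Phi)=(y_L,\mathcal A^*(\chi\Phi))\to0,$$

which is a contradiction.

It remains to improve the norm. Let $\psi=\mathcal L^*(0,p_T^L)-\Phi$, which now tends to zero in $L^2(I\times(0,d))$. On this rectangle, $\Psi=\int_t^T\psi\,dt'$ satisfies $\mathcal A^*\Psi=0$, that is,

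$$\partial_x^3\Psi+\gamma\partial_x^2\Psi+\partial_x\Psi=\psi.$$

Hence $\Psi\to0$ in $H^3((0,d),L^2(I))$. Choose a cutoff $\chi_1$ that equals one near $[0,b]$ and vanishes near $d$. Then $\mathcal A^*(\chi_1\Psi)$ tends to zero in $L^2$ and vanishes near $[0,b]$. Lemma 2.1(ii), applied on the fixed interval $(0,d)$, shows that $\Psi\to0$ in $C^7(\bar I\times\Omega_c)$. Since $\psi=-\partial_t\Psi$, the assertion follows. ∎

## References

[1] F. Bernis, *Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N*, Comm. Partial Differential Equations, 9 (1984).

[2] J. L. Bona, S.-M. Sun, and B.-Y. Zhang, *A nonhomogeneous boundary-value problem for the Korteweg-de Vries equation posed on a finite domain*, Comm. Partial Differential Equations, 28 (2003).

[3] A.-C. Boulanger and P. Trautmann, *Sparse optimal control of the Korteweg-de Vries-Burgers equation on a bounded domain*, preprint; journal version in SIAM J. Control Optim., 55 (2017). Section numbers refer to the preprint.

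[4] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, and P. Weiss, *On representer theorems and convex regularization*, SIAM J. Optim., 29 (2019).

[5] K. Bredies and M. Carioni, *Sparsity of solutions for variational inverse problems with finite-dimensional data*, Calc. Var. Partial Differential Equations, 59 (2020).

[6] E. Casas and E. Zuazua, *Spike controls for elliptic and parabolic PDEs*, Systems Control Lett., 62 (2013).

[7] C. Christof, *A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation*, arXiv:2506.12768.

[8] V. V. Dikusar and A. A. Milyutin, *Qualitative and Numerical Methods in the Maximum Principle* (in Russian), Nauka, Moscow, 1989.

[9] G. Friesecke, F. Henneke, and K. Kunisch, *Sparse control of quantum systems*, arXiv:1507.00768.

[10] C. E. Kenig, G. Ponce, and L. Vega, *Well-posedness and scattering results for the generalized Korteweg-de Vries equation via the contraction principle*, Comm. Pure Appl. Math., 46 (1993).

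[11] K. Kunisch, K. Pieper, and B. Vexler, *Measure valued directional sparsity for parabolic optimal control problems*, SIAM J. Control Optim., 52 (2014).

[12] K. Kunisch, P. Trautmann, and B. Vexler, *Optimal control of the undamped linear wave equation with measure valued controls*, SIAM J. Control Optim., 54 (2016).

[13] P. Martin, I. Rivas, L. Rosier, and P. Rouchon, *Exact controllability of a linear Korteweg-de Vries equation by the flatness approach*, SIAM J. Control Optim., 57 (2019).

[14] K. Pieper and D. Walter, *Linear convergence of accelerated conditional gradient algorithms in spaces of measures*, ESAIM Control Optim. Calc. Var., 27 (2021).

[15] H. Robbins, *Junction phenomena for optimal control with state-variable inequality constraints of third order*, J. Optim. Theory Appl., 31 (1980).

[16] L. Rosier, *Exact boundary controllability for the linear Korteweg-de Vries equation on the half-line*, SIAM J. Control Optim., 39 (2000).

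[17] G. Wachsmuth and D. Walter, *No-gap second-order conditions for minimization problems in spaces of measures*, arXiv:2403.12001.

[18] M. I. Zelikin and L. A. Manita, *Accumulation of switchings in distributed parameter problems*, J. Math. Sci., 151 (2008).
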